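# A TRUNCATION PROOF OF THE CURVATURE CERTIFICATE FOR CYCLIC COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a test carried out on one coordinate face determine the minimizer in the whole space? The curvature certificate of Anonymous (2026) derives the support, signs, and uniqueness of an $\ell_1$-regularized minimizer from bounds on a ball in that face. It also gives an invariant region, two error bounds, and a rate for exact cycles. We give a simpler proof with the same hypotheses and constants. One lemma shows that at every point no worse than the candidate, setting the inactive coordinates to zero lands inside the ball and either lowers the objective or changes nothing. Global minimization, active updates, and inactive updates then become instances of a single comparison. No subdifferential optimality condition, separate global-uniqueness argument, or case analysis of scalar subproblems is needed. The rate follows from the classical descent calculation. The lemma also gives an error bound at points outside the face.

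## 1 INTRODUCTION

A support certificate uses information about a few active coordinates to draw conclusions about all of them. The objective in this note is

$$F(x)=h(x)+\lambda\|x\|_1,\qquad x\in\mathbb R^n,\quad \lambda>0, \tag{1}$$

where $h$ is convex and continuously differentiable. The principal result of Anonymous (2026, Theorem 2) examines a ball around a candidate $z$, within the subspace spanned by the support of $z$. It asks for strong convexity and strict inactive-gradient margins on that ball, and for a small residual at its center.

The difficulty is that the ball is in general lower-dimensional. A competing minimizer or a coordinate update might leave it through its rim, or might leave the subspace altogether. The original proof excludes these possibilities one at a time.

We replace the ball by the cylinder over it, with the inactive coordinates left free. The boundary of this cylinder separates $\mathbb R^n$, and the margins make each boundary point at least as expensive as its projection onto the rim. The *entire* sublevel set $\{F\le F(z)\}$ is therefore confined before any minimizer is considered. Every minimization in the theorem takes place within that set.

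**Contributions.**

- **C1. One localization lemma.** Lemma 1 confines the full sublevel set and shows that truncation is a descent step everywhere on it.
- **C2. One argument for all minimizers.** Existence, uniqueness, and location follow together, for the full problem and for every coordinate line. This yields the certificate at full strength (Theorem 2). Appendix B contains the whole proof and invokes no result from the cited papers.
- **C3. Conclusions outside the face.** The same argument covers arbitrary block updates and bounds the error of possibly dense points (Corollary 3).

## 2 RELATION TO EXISTING PROOFS

The only earlier proof of the complete statement that we know is in Anonymous (2026, Appendix C). It constructs a restricted minimizer, verifies the full optimality conditions, and then rules out other minimizers. This is the pattern of the primal–dual witness method (Wainwright, 2009). Invariance is proved afterward, by different arguments for active and inactive coordinates. That paper also observes that descent *within the active subspace* cannot cross the rim of the ball (its Proposition 17). Lemma 1 extends this observation to $\mathbb R^n$.

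Both ingredients of the lemma are established ideas. Comparing a point with its truncation appears in Fan & Li (2001, Lemma 1) and underlies the strict local optimality criterion of Fan & Lv (2011, Theorem 1). It is an elementary case of linear growth away from an active manifold or identifiable set (Lewis, 2002; Lewis & Tian, 2022, Theorem 2.6). Those statements are asymptotic or hold near a point already known to be stationary. Locating the minimizers of a convex function through its values on a surrounding surface is also standard; see Hjort & Pollard (1993). Our contribution is to combine these ideas at the candidate and use the result for every minimization in the certificate.

The rate calculation is not new. It combines sufficient decrease with a bound on the remaining gap (Polyak, 1963), as in Li et al. (2018), and we follow the form in Anonymous (2026). Gladin & Ibodova (2026) develop a matrix version for box-constrained quadratics and convert gradient margins into objective growth. Saoud (2026, proof of Theorem 4.2) bounds inactive lasso coefficients by a duality gap divided by a margin. These last two estimates are relatives of Corollary 3.

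Table 1 compares the two proofs of the certificate.

*Table 1: The argument used for each conclusion.*

| Conclusion | Anonymous (2026, Appendix C) | This note |
|---|---|---|
| Localization | Values on the rim of the ball | Values on the cylinder boundary (Lemma 1) |
| Global optimality | Subdifferential optimality conditions | Comparison (10) |
| Other minimizers vanish off the support | Subgradient inequality at the optimum | The same comparison |
| Uniqueness outside the ball | Segment toward a second minimizer | The same comparison |
| Active updates | One-sided slopes at the ends of a chord | The same comparison |
| Inactive updates | A scalar threshold lemma | The same comparison |
| Two error bounds | Strong monotonicity and strong convexity | One chain, (11) |
| Cycle rate | Descent and ending gradient | Unchanged |

## 3 TRUNCATION AND THE FULL SUBLEVEL SET

**Notation and updates.** Fix a candidate $z\ne0$ with support $S$, inactive set $Z=[n]\setminus S$, and signs $s=\operatorname{sign}(z_S)$. Given $0<r<\min_{i\in S}|z_i|$, put

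$$\mathcal B=\{x:x_Z=0,\ \|x_S-z_S\|_2\le r\},\qquad \mathcal C=\{x\in\mathcal B:F(x)\le F(z)\}. \tag{2}$$

Each point of $\mathcal B$ has support $S$ and signs $s$. Hence $F(x)=h(x)+\lambda s^\top x_S$ on $\mathcal B$. Write

$$g(x)=\nabla_Sh(x)+\lambda s,\qquad \kappa=g(z).$$

The *truncation* of $y\in\mathbb R^n$ is the vector $\bar y$ with $\bar y_S=y_S$ and $\bar y_Z=0$.

An exact update $\mathcal T_i(x)$ minimizes $F$ on the line $x+\mathbb Re_i$. Its existence and uniqueness for $x\in\mathcal C$ will be proved. A cycle is given by $x^{k,0}=x^k$, $x^{k,i}=\mathcal T_i(x^{k,i-1})$, and $x^{k+1}=x^{k,n}$.

**The test.** The certificate has three hypotheses.

- **(H1)** $h$ is $\mu$-strongly convex on $\mathcal B$ for some $\mu>0$.
- **(H2)** $\sup_{x\in\mathcal B}|\nabla_jh(x)|<\lambda$ for each $j\in Z$.
- **(H3)** $2\|\kappa\|_2<\mu r$.

Under (H2), fix $\delta>0$ such that $|\nabla_jh|\le\lambda-\delta$ on $\mathcal B$ for all $j\in Z$. If $Z$ is empty, any $\delta>0$ will do.

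**Lemma 1 (Truncation).** *Assume* (H1)–(H3). *Every $y\in\mathbb R^n$ with $F(y)\le F(z)$ satisfies*

$$\|y_S-z_S\|_2<r,\qquad F(\bar y)+\delta\|y_Z\|_1\le F(y). \tag{3}$$

*In particular, $\bar y\in\mathcal C$, and $\mathcal C$ lies in the relative interior of $\mathcal B$.*

The lemma explains the factor two in (H3). Take $F(x)=\frac12(x-2)^2+|x|$ on $\mathbb R$ and $z=1+\varepsilon$ with $0<\varepsilon<1$. Then $\mu=1$, $\kappa=\varepsilon$, and the sublevel set is $[1-\varepsilon,1+\varepsilon]$. It lies in the open ball around $z$ exactly when $2\varepsilon<r$.

## 4 THE CERTIFICATE AT A CANDIDATE

### 4.1 THE FULL STATEMENT

The rate needs one further hypothesis.

- **(H4)** For each $i\in S$, there is $\mu_i>0$ such that $h$ is $\mu_i$-strongly convex on every segment of $\mathcal B$ parallel to $e_i$. Moreover, for $x,y\in\mathcal B$ with $x_i=y_i$,
$$|\nabla_ih(x)-\nabla_ih(y)|\le\sum_{j\in S\setminus\{i\}}\beta_{ij}|x_j-y_j|.$$

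With $S$ in increasing order, write $D=\operatorname{diag}(\mu_i)$ and let $U_\beta$ have entries $\beta_{ij}$ for $j>i$ and zero otherwise. Put $C_\beta=\|U_\beta D^{-1/2}\|_2^2$.

**Theorem 2 (Curvature certificate; Anonymous, 2026).** *Assume* (H1)–(H3).

*(a) $F$ attains its minimum $F^\star$ over $\mathbb R^n$ at exactly one point $x^\star$. This point is relatively interior to $\mathcal B$, and so has support $S$ and signs $s$.*

*(b) For all $x\in\mathcal C$ and $i\in[n]$, the update $\mathcal T_i(x)$ exists, is unique, and belongs to $\mathcal C$.*

*(c) The candidate satisfies*

$$\|z-x^\star\|_2\le\frac{\|\kappa\|_2}{\mu},\qquad F(z)-F^\star\le\frac{\|\kappa\|_2^2}{2\mu}. \tag{4}$$

*(d) If* (H4) *also holds and $x^k\in\mathcal C$, then*

$$F(x^{k+1})-F^\star\le\frac{C_\beta}{\mu+C_\beta}\,\big(F(x^k)-F^\star\big). \tag{5}$$

**Why one argument suffices.** The whole space is closed under truncation. So is every coordinate line through a point of $\mathcal C$, whether its direction is active or inactive. On any such set, Lemma 1 shows that each point outside $\mathcal C$ is strictly worse than some point inside $\mathcal C$. The minimization thus reduces to a compact convex set on which $F$ is strictly convex. This gives (a) and (b) together. Parts (c) and (d) then concern a smooth, strongly convex function on a ball. The details are in Appendix B.

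### 4.2 DENSE POINTS AND BLOCK UPDATES

**Corollary 3 (Beyond the face).** *Assume* (H1)–(H3). *Every $y\in\mathbb R^n$ with $F(y)\le F(z)$ has $\operatorname{sign}(y_S)=s$ and*

$$\frac\mu2\|y_S-x_S^\star\|_2^2+\delta\|y_Z\|_1\le F(y)-F^\star. \tag{6}$$

*Also, exact minimization over any block of coordinates, starting in $\mathcal C$, has a unique solution, and that solution lies in $\mathcal C$.*

Thus (6) applies to every iterate of any descent method started at $z$, even if the method creates new nonzero entries. A comparison of objective values replaces the checks of support, signs, and ball membership. Appendix C gives the proof.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What is simplified.** The gain is in parts (a) and (b), where information on the face must control points outside it. Five separate arguments in Table 1 become one. The price is a single tangent inequality, applied at $\bar y$ during localization. The estimates for (c) and (d) were already short and standard, and we claim no new idea for them.

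**Scope.** This note concerns Theorem 2 of Anonymous (2026). It does not reprove that paper's coordinate-box test or its screening separation. All statements are in exact arithmetic.

**Conclusion.** Because the inactive margin holds throughout the ball, it can be used before the optimum is known. Doing so confines the full sublevel set, after which uniqueness and invariance have the same proof.

## AI USE STATEMENT

An AI system developed the argument and wrote this note. The proof has not been checked by a proof assistant.

## A LOGICAL DEPENDENCIES

The order of the argument is

$$\text{(H1)–(H3)}\ \Longrightarrow\ \text{Lemma 1}\ \Longrightarrow\ \text{(a) and (b)}\ \Longrightarrow\ \text{(c) and, with (H4), (d)}.$$

The background facts are the tangent inequality for differentiable convex and strongly convex functions, the intermediate and extreme value theorems, and the vanishing of a derivative at an interior minimum.

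## B PROOF OF THE CERTIFICATE

Since the penalty is linear on $\mathcal B$, (H1) makes $F$ strongly convex there, with

$$F(y)\ge F(x)+g(x)^\top(y_S-x_S)+\frac\mu2\|y-x\|_2^2\qquad(x,y\in\mathcal B). \tag{7}$$

*Proof of Lemma 1.* For $y\in\mathbb R^n$, let $t=t(y)=\|y_S-z_S\|_2$. If $t\le r$, then $\bar y\in\mathcal B$. The tangent inequality for $h$ at $\bar y$, and (7) at $z$, give respectively

$$F(y)-F(\bar y)\ge\nabla_Zh(\bar y)^\top y_Z+\lambda\|y_Z\|_1\ge\delta\|y_Z\|_1, \tag{8}$$

$$F(\bar y)-F(z)\ge t\,\big(\mu t/2-\|\kappa\|_2\big). \tag{9}$$

Adding these and using (H3) shows that $F(y)>F(z)$ whenever $t=r$. On the convex set $\{F\le F(z)\}$, the continuous function $t$ therefore omits the value $r$. Since $t(z)=0$, we have $t<r$ throughout that set, and (8) applies there. □

*Proof of Theorem 2.* **Step 1. All minimizers at once.** Let $A$ be either $\mathbb R^n$ or a coordinate line through a point of $\mathcal C$. Then $A$ is closed and convex, meets $\mathcal C$, and contains the truncation of each of its points. On the nonempty compact convex set $A\cap\mathcal C$, the continuous, strictly convex function $F$ has a unique minimizer $p$.

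Suppose $y\in A$ and $F(y)\le F(p)$. Since $F(p)\le F(z)$, Lemma 1 gives $\bar y\in A\cap\mathcal C$ and

$$F(\bar y)+\delta\|y_Z\|_1\le F(y)\le F(p)\le F(\bar y). \tag{10}$$

Hence $y_Z=0$, so $y=\bar y\in A\cap\mathcal C$, and therefore $y=p$. Thus $p\in\mathcal C$ is the unique minimizer on all of $A$. As $\mathcal C$ lies in the relative interior of $\mathcal B$, this proves (a) and (b).

**Step 2. The two error bounds.** Interior minimality gives $g(x^\star)=0$. Let $x\in\mathcal B$ and $d=\|x-x^\star\|_2$. Applying (7) to these two points in both orders yields

$$\frac\mu2d^2\le F(x)-F^\star\le\|g(x)\|_2\,d-\frac\mu2d^2\le\frac{\|g(x)\|_2^2}{2\mu}. \tag{11}$$

The first and third terms give $d\le\|g(x)\|_2/\mu$. Taking $x=z$ proves (c).

**Step 3. The rate.** By (b), every $x^{k,i}$ lies in $\mathcal C$, so only active coordinates move. Put $\Delta=x_S^{k+1}-x_S^k$ and $E_k=F(x^k)-F^\star$. For $i\in S$, interior minimality along the $i$th line gives $g_i(x^{k,i})=0$. The $i$th update moves by $\Delta_ie_i$, and the rest of the cycle moves by $\sum_{j\in S,\,j>i}\Delta_je_j$. The two parts of (H4) therefore give

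$$\frac{\mu_i}2\Delta_i^2\le F(x^{k,i-1})-F(x^{k,i}),\qquad |g_i(x^{k+1})|\le(U_\beta|\Delta|)_i,$$

where $|\Delta|$ is taken entrywise. Combining these with (11) at $x^{k+1}$ and the definition of $C_\beta$,

$$2\mu E_{k+1}\le\|g(x^{k+1})\|_2^2\le\big\|U_\beta|\Delta|\big\|_2^2\le C_\beta\sum_{i\in S}\mu_i\Delta_i^2\le2C_\beta(E_k-E_{k+1}).$$

Thus $(\mu+C_\beta)E_{k+1}\le C_\beta E_k$, which is (d). □

## C PROOF OF THE CONCLUSIONS BEYOND THE FACE

*Proof of Corollary 3.* Lemma 1 gives $\bar y\in\mathcal B$, so $\operatorname{sign}(y_S)=s$. Adding (8) to the first inequality of (11) at $x=\bar y$ gives (6).

For $x\in\mathcal C$ and $I\subseteq[n]$, let $A=\{y:y_i=x_i\text{ for all }i\notin I\}$. This set is closed and convex, and it contains $x$. It is closed under truncation because $x_Z=0$. Step 1 used no other property of $A$, so $F$ has a unique minimizer on $A$, and it lies in $\mathcal C$. □
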